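# The Worst-Case Perturbation Threshold of the Actor-only Algorithm Is $d^{-\Theta(d)}$ on Softmax MDPs with I.I.D. States

Claude

*Autonomous unpublished manuscript*

## Abstract

The Actor-only algorithm (AOA) updates a linear softmax policy at deterministic times, using $\pm1$ perturbations of a fixed size $\delta$. Its convergence guarantee requires $\delta$ to lie below an unspecified threshold. We determine how this threshold depends, in the worst case, on the number $d$ of parameters. We consider finite Markov decision processes (MDPs) with i.i.d. states, rewards in $[-1,1]$, features of norm at most one, and parameters in $[-2,2]^d$. Steps are square-summable but not summable.

For every large $d$, we construct one such MDP and one initial point with the following property. For every $\delta\in[d^{-d/20},d^{-2}]$, with positive probability, AOA returns infinitely often to policies whose gradient norm exceeds an absolute constant. The probability tends to one as the sum of squared steps tends to zero.

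Conversely, $\delta\le d^{-Cd}$ ensures an asymptotic projected-gradient residual of at most $\sqrt\delta$, almost surely, on every MDP in the class. With Gaussian perturbations, the same residual is at most $24\delta^2$ in every dimension.

## 1 Introduction

Policy gradient methods in reinforcement learning move a policy parameter along an estimated gradient of the long-run reward $J$. Simultaneous perturbation stochastic approximation (SPSA) obtains the estimate by comparing rewards at randomly perturbed parameters (Spall, 1992).

The paper *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times*, cited below as [AO], builds AOA on this idea. Its Theorem 1 states that, for each tolerance, there is a $\delta_0>0$ such that every $\delta\le\delta_0$ brings the iterates within that tolerance of the stationary set, almost surely. It gives no estimate of $\delta_0$.

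The bias of SPSA is $O(\delta^2)$. One might therefore hope to strengthen the theorem to a threshold that is polynomial in the tolerance and in $1/d$. We show that this is impossible. With $\pm1$ perturbations the bias need not be a gradient, so it can keep a pair of parameters rotating. A chain of couplings, acting like reduction gears, can amplify this weak rotation until it moves the policy against a gradient of constant size.

Our contributions concern the class of MDPs described in the abstract.

- **Lower bound.** On a single three-action MDP, every $\delta\in[d^{-d/20},d^{-2}]$ leads, with positive probability, to recurrent departures from stationarity. Their size depends on neither $d$ nor $\delta$ (Theorem 1).
- **Matching upper bound.** The asymptotic projected-gradient residual is at most $\delta(d\log(1/\delta))^{O(d)}$ (Theorem 2). For a small fixed tolerance on this residual, the worst-case threshold is therefore $d^{-\Theta(d)}$ (Corollary 1).
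- **Role of the perturbation law.** Replacing the signs by Gaussian variables removes the dependence on $d$ (Proposition 1).

## 2 Related Work

**Perturbation methods:** Spall (1992) established the $O(\delta^2)$ bias of SPSA. Gaussian perturbations give the exact gradient of a smoothed objective (see Nesterov & Spokoiny, 2017). Proposition 1 is a routine consequence, included for comparison. Ohzeki (2026) studies the SPSA mean field as a spectral filter and discusses the case in which it is not conservative. We quantify how much harm that can cause.

**Biased gradient search:** The closest work is Tadić & Doucet (2017). They bound the asymptotic gradient by a power of the bias, with a constant that depends on the objective. Their tools include chain recurrence and the quantitative Sard theorem of Yomdin (1983). Our upper bound follows that route, with constants that are uniform over the class. Measuring a curve that meets every level set, as in Lemma 6, is an idea used by D'Acunto & Kurdyka (2006). We know of no earlier lower bound on how these constants grow with dimension for SPSA.

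**Long valleys:** Whitney (1935) constructed a function that is nonconstant on an arc of critical points. Ríos-Zertuche (2020) used such an arc to make a subgradient sequence climb and fall forever. Softmax objectives are analytic and have no such arcs. Our gears instead adapt the exponentially long valley of Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012).

Table 1: Asymptotic guarantees under a persistent bias.

| Result | Perturbation or bias | Sufficient size | Matching lower bound |
|---|---|---|---|
| [AO], Theorem 1 | $\pm1$ | unspecified | ✗ |
| Tadić & Doucet (2017) | general bias | depends on the objective | ✗ |
| **Corollary 1** (class $\mathcal M_d$ below) | $\pm1$ | $d^{-\Theta(d)}$ | ✓ |

## 3 Background

Throughout, $C$ denotes an absolute constant that may change between occurrences. Constants hidden in $O(\cdot)$ are also absolute.

**The MDP class:** Let $\mathcal M_d$ consist of the finite MDPs in which each next state is drawn from a fixed distribution $\mu$ of full support. Rewards satisfy $|r(s,a)|\le1$, and features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most one. The policy and its average reward are
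$$\pi^\theta(s,a)\propto e^{\theta^\top\phi(s,a)},\qquad J(\theta)=\sum_{s,a}\mu(s)\pi^\theta(s,a)r(s,a).$$
These chains mix in one step and satisfy Assumptions 1–3 of [AO].

Let $\Lambda$ be the projection onto $\mathcal C=[-2,2]^d$. We measure stationarity by the residual
$$R(\theta)=\|\Lambda(\theta+\nabla J(\theta))-\theta\|\le\|\nabla J(\theta)\|.$$
Its zero set is the stationary set $K$ of [AO].

**The algorithm:** Fix deterministic times $0=n_0<n_1<\cdots$ and steps $\alpha_j>0$. AOA performs
$$\theta(m+1)=\Lambda\Big[\theta(m)+\frac{\Delta(m)}{\delta}\sum_{j=n_m+1}^{n_{m+1}}\alpha_j\big(r^+(j)-r(j)\big)\Big].\tag{1}$$
The vectors $\Delta(m)$ are independent and uniform on $\{\pm1\}^d$. The rewards $r(j)$ and $r^+(j)$ come from actions drawn at the current state under $\theta(m)$ and $\theta(m)+\delta\Delta(m)$, respectively.

Put $b_m=\sum_{j=n_m+1}^{n_{m+1}}\alpha_j$. We call the schedule *admissible* if $\sum b_m=\infty$ and $\sum b_m^2<\infty$. The schedules satisfying (28)–(29) of [AO] are admissible, because there $b_m\le\beta_{n_m}+\alpha_{n_{m+1}}$.

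Define $\mathcal Gf(\theta)=\mathbb E[\Delta f(\theta+\delta\Delta)]/\delta$. On $\mathcal M_d$, recursion (1) is exactly
$$\theta(m+1)=\Lambda\big[\theta(m)+b_m(g(\theta(m))+\xi_m)\big],\qquad g=\mathcal GJ,\tag{2}$$
where the $\xi_m$ are martingale differences with $\mathbb E\|\xi_m\|^2\le4d/\delta^2$. The associated ODE is
$$\dot\theta=\bar\Lambda(g(\theta)),\tag{3}$$
where $\bar\Lambda$ sets to zero the components that point out of $\mathcal C$. Let $\Phi_t$ be its semiflow.

**Two standard results:**

*Fact 1* (Kushner & Yin, 2003, Chapter 5; Benaïm, 1999, Section 5). Suppose that in (2) the field $g$ is Lipschitz, the schedule is admissible, and the noise has bounded second moments. Almost surely, the set $\Gamma$ of limit points is nonempty, compact, connected and invariant under (3).

Moreover, each $y\in\Gamma$ is chain recurrent. That is, for all $T,\eta>0$ there are points $y=y_0,y_1,\dots,y_l=y$, with $l\ge1$, and times $t_j\ge T$ such that $\|\Phi_{t_j}(y_j)-y_{j+1}\|<\eta$.

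*Fact 2* (quantifier elimination; Basu, Pollack & Roy, 2006, Chapter 14). Let $l\le2$. Suppose a subset of $\mathbb R^{k+l}$ is a Boolean combination of sign conditions on $s\ge2$ polynomials of degree at most $D\ge2$. Then its projection onto $\mathbb R^l$ has such a description in which the number and degrees of the polynomials are at most $(sD)^{Ck}$.

**Lemma 1.**

(a) *We have $|(\mathcal Gf)_j(\theta)|\le\sup|\partial_jf|$. If $f$ depends on only $l$ coordinates, then $\|\mathcal Gf(\theta)-\nabla f(\theta)\|\le l^2\delta^2\sup\|D^3f\|/6$. Both suprema are over $\theta+[-\delta,\delta]^d$.*

(b) *If $f$ is a polynomial of degree at most four, then*
$$(\mathcal Gf)_j=\partial_jf+\tfrac{\delta^2}{2}\,\partial_j\operatorname{tr}D^2f-\tfrac{\delta^2}{3}\,\partial_j^3f.$$

(c) *On $\mathcal M_d$, we have $\|D^kJ\|\le2^kk!$ and $\|\nabla\operatorname{tr}D^2J\|\le48$. Hence $R$ is $10$-Lipschitz and $\|\mathcal GJ-\nabla J\|\le8d^2\delta^2$.*

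## 4 Proposed Construction

We first design a polynomial objective, and then approximate it by the reward of an MDP.

### 4.1 Load, Gears and Motor

For $i\ge1$, set
$$q_i=\max(10,\lceil i^{1/4}\rceil),\qquad k_i=q_i^2,\qquad Q_i=q_1\cdots q_i,\qquad w_i=1/Q_i,$$
and let $Q_0=w_0=1$. Note that $\log Q_i=(\tfrac14+o(1))\,i\log i$.

Let $d=2N+3$ and identify $\mathbb R^2$ with $\mathbb C$. Write $\theta=(x,\zeta_1,\dots,\zeta_{N-1},\chi_1,\chi_2)$, where $x$ is real and the other entries are complex. Make the orthogonal change of variables
$$\zeta_N=(2\chi_1+\chi_2)/\sqrt5,\qquad z=(z_1,z_2)=(\chi_1-2\chi_2)/\sqrt5.$$
We call $\zeta_i=(u_i,v_i)$ the $i$-th *gear*. With $\ell=10^{-5}$ and $f_k(\zeta)=\zeta^k\big(1+\frac k2(1-|\zeta|^2)\big)$, define
$$\begin{aligned}
p_0&=\ell\,(xu_1+x^2/2-x^4/4)&&\text{(load)},\\
p_i&=w_i\operatorname{Re}\big(\overline{f_{k_i}(\zeta_i)}\,f_1(\zeta_{i+1})\big),\quad1\le i<N&&\text{(couplings)},\\
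p_N&=N^2w_{N-1}\,(z_2^3u_N-z_1^3v_N-|z|^2/2)&&\text{(motor)}.
\end{aligned}$$
The initial point $\theta^\circ$ has $x=0$, $z=0$, and $\zeta_i=1$ for all $i$.

### 4.2 Realization as an MDP

Let $S(y)=e^y/(e^y+2)$. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $p$ have degree at most $D$, let $L\ge\max(D,2)$ be an integer, and put $A=4^L(100L^3)^D\|p\|_1$. There is a finite sum $\tilde p=\sum_jc_jS(\omega_j^\top\theta)$, involving only the coordinates in $p$, such that*
$$\|\omega_j\|\le1,\qquad\sum_j|c_j|\le A,\qquad\|\nabla(\tilde p-p)\|\le AL^{-L}\ \text{ on }[-3,3]^d.$$

**Lemma 3.** *There is an absolute constant $B\ge1$ such that, for every large $N$, some three-action MDP in $\mathcal M_{2N+3}$ has $BJ=\sum_{i=0}^N\tilde p_i$. Each $\tilde p_i$ involves only the coordinates of $\theta$ that occur in $p_i$, and on $[-3,3]^d$,*
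$$\|\nabla(\tilde p_i-p_i)\|\le\eta_i:=10^{-4}Q_{i+1}^{-3}.$$

## 5 Asymptotic Convergence Analysis

Complete proofs are in Appendix A.

### 5.1 Lower Bound

The next two lemmas concern the MDP of Lemma 3, with $N$ large and
$$Q_{N-1}^{-1/2}\le\delta\le N^{-2}.\tag{4}$$

**Lemma 4.** *There is a compact region $\Omega\subset[-\frac32,\frac32]^d$, containing $\theta^\circ$, such that $g$ points strictly inward on each of its faces. Along every solution of (3) in $\Omega$, there is a continuous function $\bar\varphi(t)$, strictly increasing to infinity, with $|u_1-\cos\bar\varphi|\le1/10$.*

**Lemma 5.** *Every solution in $\Omega$ reaches a point where $|\partial_xJ|\ge\gamma_1:=\ell/(20B)$.*

**Theorem 1.** *There are absolute constants $\gamma_0>0$ and $d_0$ with the following property. For each $d\ge d_0$ there are a three-action MDP in $\mathcal M_d$ and an initial point such that, for every $\delta\in[d^{-d/20},d^{-2}]$ and every admissible schedule, with positive probability,*
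$$\limsup_m R(\theta(m))\ge\gamma_0,\qquad\limsup_m\operatorname{dist}(\theta(m),K)\ge\gamma_0,$$
$$\limsup_mJ(\theta(m))-\liminf_mJ(\theta(m))\ge\gamma_0.$$
*For fixed $d$ and $\delta$, this probability tends to one as $\sum b_m^2\to0$.*

**Proof sketch of Theorem 1:** The last term in Lemma 1(b) makes the motor turn gear $N$. The couplings force gear $i+1$ to turn $k_i$ times per turn of gear $i$. The motor's torque is of order $N^2\delta^2/Q_{N-1}$, and the gears multiply it by $Q_{N-1}^2$. Under (4), this overcomes the load. Gear 1 then tilts the double well in $x$ back and forth, and $x$ repeatedly falls from one well into the other.

### 5.2 Upper Bound

Write $|V|$ for the Lebesgue measure of $V\subset\mathbb R$.

**Lemma 6.** *If $P$ is a polynomial of degree at most $D\ge2$ in $k\ge1$ variables, then*
$$\big|P(\{y\in[-2,2]^k:\|\nabla P(y)\|\le\varepsilon\})\big|\le\varepsilon(kD)^{Ck}.$$

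For a $C^1$ function $P$, define
$$V_\varepsilon(P)=\bigcup_FP(\{y\in F:\|\nabla_FP(y)\|\le3\varepsilon\}).$$
Here $F$ ranges over the $3^d$ closed faces of $\mathcal C$, including $\mathcal C$ itself, and $\nabla_F$ is the gradient along $F$.

**Lemma 7.** *In the setting of Fact 1, suppose that $\|g-\nabla P\|\le\varepsilon$ on $\mathcal C$, with $\varepsilon>0$. Then, almost surely,*
$$\limsup_mR(\theta(m))\le\sup_{\mathcal C}\|g-\nabla J\|+11\sqrt{2|V_\varepsilon(P)|+\varepsilon^2}.$$

**Theorem 2.** *Let $d\ge2$ and $0<\delta\le1/3$. For every MDP in $\mathcal M_d$, every initial point and every admissible schedule, almost surely,*
$$\limsup_mR(\theta(m))\le\delta\,\big(d\log(1/\delta)\big)^{Cd}.$$
*In particular, there is an absolute constant $C'$ such that this is at most $\sqrt\delta$ whenever $\delta\le d^{-C'd}$.*

Let $\delta_0(d,\gamma)$ be the supremum of those $\delta'$ for which every $\delta\le\delta'$ guarantees $\limsup R(\theta(m))\le\gamma$ almost surely. The guarantee must hold for all MDPs in $\mathcal M_d$, all initial points and all admissible schedules. The two theorems immediately give the following.

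**Corollary 1.** *For $0<\gamma<\gamma_0$ and $d\ge d_0$,*
$$\min(\gamma^2,d^{-C'd})\le\delta_0(d,\gamma)\le d^{-d/20}.$$

**Proposition 1.** *Replace $\Delta(m)$ in (1) by standard Gaussian vectors. For every MDP in $\mathcal M_d$, every $\delta>0$ and every admissible schedule, $\limsup R(\theta(m))\le24\delta^2$ almost surely.*

**Remark 1 (Comparison with [AO]).** Theorem 1 is consistent with the existence of an instance-dependent $\delta_0$ in [AO]. It shows how small that constant can be, whichever admissible deterministic update times are used. It also applies to the Safe-Actor-only algorithm of [AO], whose policy update reduces to (1) when every constraint cost equals its threshold.

## 6 Conclusions

For AOA on $\mathcal M_d$, a uniform almost-sure guarantee of near-stationarity requires $\log(1/\delta)$ to be of order $d\log d$, and this order suffices. Changing only the perturbation law removes the requirement.

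The lower bound concerns the limit superior from a chosen initial point, and does not restrict best-iterate guarantees. Its absolute constant is very small, and its MDP has some very rare states. The upper bound is proved for i.i.d. states and for the residual $R$, rather than for the distance to $K$.

# A Appendix

## A.1 Preliminaries and Realization

**Proof of Lemma 1:** Conditioning on the other signs expresses $(\mathcal Gf)_j$ as an average of central difference quotients in coordinate $j$. This gives the first bound in (a).

In the Taylor expansion of $\mathbb E[\Delta f(\theta+\delta\Delta)]$, terms of even order vanish by symmetry. Bounding the third-order remainder on the $l$ relevant coordinates gives the second bound. Part (b) follows from the identity
$$\mathbb E[\Delta_j(\Delta^\top\nabla)^3]=3\partial_j\sum_i\partial_i^2-2\partial_j^3.$$

For (c), let $s\sim\mu$ and let $a_0,a_1,\dots$ be independent draws from $\pi^\theta(s,\cdot)$. Differentiating an expectation over $a_0,\dots,a_k$ inserts the factor $\sum_{j=0}^k(\phi(s,a_j)-\phi(s,a_{k+1}))$. By induction, $D^kJ$ is a sum of $2^kk!$ terms of the form
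$$\pm\mathbb E[r(s,a_0)\,\phi(s,a_{j_1})\otimes\cdots\otimes\phi(s,a_{j_k})].$$
Each term, and each of its partial traces, has norm at most one. The remaining claims follow from (a) and the nonexpansiveness of $\Lambda$. □

**Proof of Lemma 2:** Write $S(y)=\sum_aS_ay^a$. On the complex unit disc, $\operatorname{Re}e^y>0$, so $|S|\le1$. Hence $|S_a|\le1$.

With $t=e^y/2$, we have $S^{(l)}=tA_l(t)/(1+t)^{l+1}$, where $A_1=1$ and
$$A_{l+1}=(1+t)(A_l+tA_l')-(l+1)tA_l.$$
Thus $A_l$ is an integer polynomial of degree $l-1$ with leading coefficient $\pm1$. It follows that $2^{l-1}A_l(1/2)$ is an odd integer, so $|S_l|\ge1/(3^{l+1}l!)$.

Fix $1\le l\le D$. Put $h=1/(4L^2)$ and $t_j=jh$ for $0\le j\le L$. Let $c_j$ be the coefficient of $t^l$ in the $j$-th Lagrange polynomial for these nodes. Then
$$\sum_jc_jt_j^a=\mathbf 1_{a=l}\qquad(0\le a\le L).$$
On $|t|=h$, the $j$-th Lagrange polynomial is bounded by $(L+1)\binom Lj$. Cauchy's estimate gives $\sum|c_j|\le4^Lh^{-l}$.

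For complex $|y|\le4$ we have $|t_jy|\le1/L$, and therefore
$$\Big|\sum_jc_jS(t_jy)-S_ly^l\Big|\le L^{-L}\sum_j|c_j|.$$
By Cauchy's estimate, the derivative of this difference obeys the same bound on $[-3,3]$. Dividing by $S_l$ gives an approximation of $y^l$.

Finally, use the polarization identity
$$\theta_{j_1}\cdots\theta_{j_l}=\frac1{2^ll!}\sum_{\epsilon\in\{\pm1\}^l}\epsilon_1\cdots\epsilon_l\,(\epsilon_1\theta_{j_1}+\dots+\epsilon_l\theta_{j_l})^l.$$
It writes a monomial as a combination of powers $(\omega^\top\theta)^l$ with $\|\omega\|_1\le1$ and total weight $l^l/l!\le e^l$. The weight needed per monomial is thus at most
$$e^l\cdot3^{l+1}l!\cdot4^L(4L^2)^l\le4^L(100L^3)^D.$$
The gradient error is at most $L^{-L}$ times this bound. Sum over the nonconstant monomials of $p$. □

**Proof of Lemma 3:** For $1\le i\le N$, the polynomial $p_i$ has degree $O(\sqrt i)$ and satisfies $\|p_i\|_1\le w_ie^{O(\sqrt i)}$.

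For $i$ above an absolute constant $i_0$, apply Lemma 2 with $L=i$. The weight is at most $5^iw_i$. The error is at most $5^iw_ii^{-i}$, which is below $\eta_i$ because $\log Q_i=(\frac14+o(1))i\log i$.

For large $N$, the polynomials with $i\le i_0$ do not depend on $N$. For each of these, choose $L$ large enough to give error at most $\eta_i$. Since $\sum5^iw_i<\infty$, the total weight is less than an absolute constant $B\ge1$.

For each nonzero term $cS(\omega^\top\theta)$, create a state of probability $|c|/B$. Give one action the feature $\omega$ and the reward $\operatorname{sign}c$. Give two further actions zero feature and zero reward. This state contributes $cS(\omega^\top\theta)/B$ to $J$. One more state, with zero rewards, takes the remaining probability. □

## A.2 Lower Bound

**Proof of Lemma 4:** Rescale time so that the vector field is $Bg=\sum_i\mathcal G\tilde p_i$. Let $(r_i,\varphi_i)$ be the polar coordinates of $\zeta_i$, and put $\psi_i=\varphi_{i+1}-k_i\varphi_i$. For an absolute constant $C_1$ chosen in Step 1, set
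$$\sigma_i=C_1k_i^3\delta^2+\frac1{400Q_i^2}.$$
We have $k_N^4=O(N^2)$, $\delta\le N^{-2}$ and $Q_i^2\ge k_i$. Hence $\sigma_i\le1/(200k_i)$ for all $i\le N$ once $N$ is large. Define $\Omega$ by
$$|x|\le\tfrac32,\qquad|z|\le\delta,\qquad|r_i-1|\le2\sigma_i\ \ (i\le N),\qquad\psi_i\in[-\tfrac\pi3,\tfrac\pi3]\bmod2\pi\ \ (i<N).$$

*Step 1: the field on $\Omega$.* Let $T=\sum_{i=1}^{N-1}p_i$, $\kappa=\frac{12}{25}N^2\delta^2w_{N-1}$, and $\zeta_N^\perp=(-v_N,u_N)$. We claim that
$$\dot\zeta_i=\nabla_{\zeta_i}T+\mathbf 1_{i=N}\,\kappa\zeta_N^\perp+e_i,\qquad|e_i|\le\sigma_iw_{i-1},\tag{5}$$
$$\dot z=N^2w_{N-1}\big(-z+O(\delta^2)\big).\tag{6}$$
There are three kinds of contributions.

- *Couplings.* Within distance $O(\delta)$ of $\Omega$ in the relevant coordinates, $|r_i-1|=O(1/k_i)$. There, the third derivatives of $p_i$ are $O(w_ik_i^3)$ for $1\le i<N$. By Lemma 1(a), the couplings contribute $O(k_i^3\delta^2w_{i-1})$ to $e_i$.

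- *Motor.* Apply Lemma 1(b) to $Y=z_2^3u_N-z_1^3v_N-|z|^2/2$. The first two terms contribute $O(\delta^3)$ in the $\zeta_N$ direction. The pure third derivatives of $Y$ in the two coordinates of $\chi_1$ form the vector $6\zeta_N^\perp/5^{3/2}$. Those in $\chi_2$ form $-48\zeta_N^\perp/5^{3/2}$. The last term therefore contributes
$$-\frac{\delta^2}3\cdot\frac{2\cdot6-48}{25}\,\zeta_N^\perp=\frac{12}{25}\delta^2\zeta_N^\perp.$$
This gives the rotation in (5), with error $O(N^2\delta^3w_{N-1})=O(\delta^2w_{N-1})$. The $z$ component of $\mathcal GY$ is $-z+O(\delta^2)$.

- *Approximation and load.* Each $\tilde p_i-p_i$ involves at most six coordinates. By Lemma 1(a), these differences contribute at most $3\eta_{i-1}+3\eta_i\le6\cdot10^{-4}Q_i^{-3}$ to $e_i$. The load adds at most $3\ell/2$ to $e_1$. For each $i$, the total is at most $w_{i-1}/(400Q_i^2)$.

Choosing $C_1$ to cover the first two contributions proves (5). Couplings and approximation errors add $O(\sigma_Nw_{N-1})$ to $\dot z$. By (4), $\sigma_N=O(N^2\delta^2)$, which proves (6).

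*Step 2: the faces for $z$ and $x$.* By (6), the field points inward on $|z|=\delta$. Also, $\dot x$ differs from $\ell(u_1+x-x^3-\delta^2x)$ by at most $\eta_0=\ell/100$. It therefore points inward at $x=\pm3/2$.

*Step 3: the radial faces.* Put $\rho_k(r)=r^k(1+\frac k2(1-r^2))$. Then
$$p_i=w_i\rho_{k_i}(r_i)\rho_1(r_{i+1})\cos\psi_i,\qquad\rho_k'(r)=\tfrac{k(k+2)}2r^{k-1}(1-r^2).$$
On $\Omega$, the factors $\rho$ lie in $[0.99,1]$, and we have $r_i^{k_i-1}\ge0.99$ and $\cos\psi_i\ge1/2$.

Each coupling adjacent to gear $i$ thus contributes $-\lambda(r_i-1)$ to $\dot r_i$, with $\lambda\ge w_{i-1}$. For $p_i$ this uses $k_iw_i=q_iw_{i-1}$. Every gear has at least one adjacent coupling. On $|r_i-1|=2\sigma_i$, the restoring term exceeds $|e_i|$, so the field points inward.

*Step 4: the angular faces.* Let $\tau_i=w_i\rho_{k_i}(r_i)\rho_1(r_{i+1})\sin\psi_i$ for $1\le i<N$, and let $\tau_0=\tau_N=0$. Then
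$$\partial_{\varphi_i}T=k_i\tau_i-\tau_{i-1},\qquad|\partial_{\varphi_i}T|\le(q_i+1)w_{i-1}.$$
Since $|r_i^{-2}-1|\le4.1\sigma_i$, equation (5) gives
$$\dot\varphi_i=k_i\tau_i-\tau_{i-1}+\mathbf 1_{i=N}\kappa+\epsilon_i,\qquad|\epsilon_i|\le5q_i\sigma_iw_{i-1}\le w_{i-1}.\tag{7}$$
Consequently,
$$\dot\psi_i=-(1+k_i^2)\tau_i+\big[k_{i+1}\tau_{i+1}+k_i\tau_{i-1}+\mathbf 1_{i=N-1}\kappa+\epsilon_{i+1}-k_i\epsilon_i\big].$$
Using $\kappa\le w_{N-1}$ and $q_{i+1}\le q_i+1$, the bracket is at most $(2q_i^3+q_i+3)w_i$ in absolute value. At $\psi_i=\pm\pi/3$, the first term points inward and has size at least $0.8q_i^4w_i$. It dominates because $q_i\ge10$.

*Step 5: rotation.* Along a solution, choose continuous real lifts of the angles such that $|\psi_i|\le\pi/3$. Let $M_i=Q_{i-1}^2$, so that $M_{i+1}=k_iM_i$, and let $\Theta=\sum_iM_i\varphi_i$. The terms $\tau_i$ in (7) telescope, and we obtain
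$$\dot\Theta\ge\kappa Q_{N-1}^2-5\sum_{i=1}^NQ_i\sigma_i\ge\delta^2Q_{N-1}\Big(\frac{12}{25}N^2-10C_1q_N^7\Big)-1\ge1.$$
The last inequality holds for large $N$, because $q_N^7=O(N^{7/4})$ and $\delta^2Q_{N-1}\ge1$.

Set $\bar\varphi=\Theta/\sum_iM_i^2$. This is a weighted average of the numbers
$$\varphi_i/M_i=\varphi_1+\sum_{j<i}\psi_j/M_{j+1}.$$
Hence $|\bar\varphi-\varphi_1|\le\frac\pi3\sum_{j\ge1}100^{-j}<0.02$. Since $|r_1-1|\le10^{-4}$, we get $|u_1-\cos\bar\varphi|\le1/10$. □

**Proof of Lemma 5:** The quantity $B\,\partial_xJ$ is within $\ell/100$ of $\ell(u_1+x-x^3)$. It therefore suffices to find a time at which $|u_1+x-x^3|\ge1/10$.

Suppose there is none. Then $|\cos\bar\varphi-(x^3-x)|<1/5$ at all times. Take a time interval on which $\cos\bar\varphi$ decreases from $1$ to $-1$. At its start $x>1$, and at its end $x<-1$. So $x$ equals $1/2$ at some time in the interval, and $-1/2$ at a later time.

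At the first of these times, $\cos\bar\varphi<-\frac38+\frac15<0$. At the second, $\cos\bar\varphi>\frac38-\frac15>0$. This contradicts monotonicity. □

**Proof of Theorem 1:** Let $N=\lfloor(d-3)/2\rfloor$, and take the MDP of Lemma 3 with initial point $\theta^\circ$. If $d$ is even, add an unused coordinate. It affects neither $J$, nor $R$, nor the other coordinates, so we ignore it. Since $\frac12\log Q_{N-1}=(\frac1{16}+o(1))d\log d$, the stated range of $\delta$ satisfies (4) for large $d$.

*Trapping.* By Lemma 4 and compactness, there is $\eta\in(0,1/2)$ with two properties:

1. A piecewise $C^1$ curve that starts in $\Omega$ and satisfies $\|\dot y-g(y)\|\le\eta$ stays in $\Omega$.
2. The map $\Phi_1$ sends the closed $\eta$-neighborhood of $\Omega$ into $\Omega$.

Let $W_m=\sum_{j<m}b_j\xi_j$. Doob's inequality gives, for any $\eta'>0$,
$$\mathbb P\big(\sup_m\|W_m\|>\eta'\big)\le\frac{4d}{(\delta\eta')^2}\sum_mb_m^2.$$
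Define $y_0=\theta^\circ$ and $y_{m+1}=y_m+b_mg(\theta(m))$. Suppose that $\sup\|W_m\|\le\eta'$, where $\eta'\le\eta$ and $\sup b_m$ are sufficiently small. We show by induction that $y_m\in\Omega$ and $\theta(m)=y_m+W_m$.

Because $g$ is bounded and Lipschitz, the segment from $y_m$ to $y_{m+1}$, traversed in time $b_m$, satisfies property 1. So $y_{m+1}\in\Omega$. Then $y_{m+1}+W_{m+1}\in\mathcal C$, and the projection is inactive. This completes the induction.

Thus the iterates stay within $\eta$ of $\Omega$ with probability tending to one as $\sum b_m^2\to0$.

For an arbitrary admissible schedule, choose $m_0$ so that $\sum_{m\ge m_0}b_m^2$ is small. With positive probability, the two simulations choose identical actions throughout the first $m_0$ blocks. Then $\theta(m_0)=\theta^\circ$, and the preceding argument applies from time $m_0$.

*Limit points.* On the trapping event, Fact 1 and property 2 show that $\Gamma$ contains a whole forward solution in $\Omega$. By Lemma 5, it contains a point $\theta^*\in\Omega$ with $|\partial_xJ(\theta^*)|\ge\gamma_1$. Since $|x|\le3/2$ there, $R(\theta^*)\ge\gamma_1$. Lemma 1(c) then gives $\operatorname{dist}(\theta^*,K)\ge\gamma_1/10$.

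For large $d$, we have $\|g-\nabla J\|\le8d^2\delta^2\le\gamma_1/4$ and $\|g\|\le3$. Along the solution from $\theta^*$, the bound $\|\nabla J\|\ge\gamma_1/2$ therefore persists for time $\gamma_1/48$. During that time, $\dot J\ge\gamma_1^2/8$. This solution lies in $\Gamma$, so $J$ varies on $\Gamma$ by at least $\gamma_0:=\gamma_1^3/384$. All three claims hold with this constant. □

## A.3 Upper Bound

**Proof of Lemma 6:** Let $Z=\{y\in[-2,2]^k:\|\nabla P(y)\|\le\varepsilon\}$ and $Z_t=Z\cap\{P=t\}$.

For each $t\in P(Z)$, almost every linear functional has a unique maximizer on $Z_t$, because support functions are differentiable almost everywhere. By Fubini's theorem, some functional $a^\top y$ has a unique maximizer $y(t)$ for almost every $t\in P(Z)$. The exceptional set is semialgebraic, hence finite. The map $y(t)$ is semialgebraic, hence $C^1$ outside a finite set.

Differentiating $P(y(t))=t$ gives $1\le\varepsilon\sum_j|y_j'(t)|$. By the area formula,
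$$|P(Z)|\le\varepsilon\sum_{j=1}^k\int_{-2}^2\#\{t:y_j(t)=u\}\,du.\tag{8}$$
For almost every $u$, the set being counted is finite. Fix such a $u$ and an index $j$.

Let $A$ and $A_u$ be the images of $Z$ and $Z\cap\{y_j=u\}$ under $y\mapsto(P(y),a^\top y)$. By Fact 2, these planar sets are described by polynomials whose number and degrees are at most $H=(kD)^{Ck}$. Consider the set
$$\{t:\exists h\ [(t,h)\in A_u\ \text{and there is no }h'>h\text{ with }(t,h')\in A]\}.$$
It contains $\{t:y_j(t)=u\}$ and differs from it only at exceptional values of $t$. It is therefore finite.

Two more applications of Fact 2, each eliminating one variable, describe this set by $H^{O(1)}$ univariate polynomials of degree $H^{O(1)}$. Each point of a finite set so described is a root of one of the nonzero polynomials. The count in (8) is thus $H^{O(1)}$. □

**Proof of Lemma 7:** Write $V=V_\varepsilon(P)$, which is compact. Along a solution of (3), $g^\top\dot\theta=\|\dot\theta\|^2$ at almost every time. Hence
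$$\frac{d}{dt}P(\theta)\ge\|\dot\theta\|^2-\varepsilon\|\dot\theta\|\ge\tfrac12\big(\|\dot\theta\|^2-\varepsilon^2\big).\tag{9}$$
Suppose $P(\theta)\notin V$, and let $F$ be the smallest face containing $\theta$. Then $\|\nabla_FP(\theta)\|>3\varepsilon$, so $\|\dot\theta\|>2\varepsilon$. In this case (9) gives $\frac d{dt}P\ge2\varepsilon^2$.

We claim that $P(\Gamma)\subset V$. Suppose instead that $y\in\Gamma$ and $v=P(y)\notin V$. Choose $h>0$ such that $[v-2h,v+2h]$ misses $V$. Every solution starting in $\{P\ge v\}$ lies in $\{P\ge v+2h\}$ at all times after $h/\varepsilon^2$. A chain from $y$ with long segments and small jumps therefore has all its later points in $\{P\ge v+h\}$. It cannot return to $y$, which contradicts Fact 1.

Since $\Gamma$ is connected, $P(\Gamma)$ is an interval of length at most $|V|$. Start a solution at any $y\in\Gamma$. It stays in $\Gamma$, so (9) gives
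$$\int_0^1\|\dot\theta\|^2dt\le\eta^2:=2|V|+\varepsilon^2.$$
At some $t\le1$, we thus have both $\|\bar\Lambda(g(\theta(t)))\|\le\eta$ and $\|\theta(t)-y\|\le\eta$.

Comparing coordinates shows that
$$R\le\|\bar\Lambda(\nabla J)\|\le\|\bar\Lambda(g)\|+\|g-\nabla J\|.$$
As $R$ is $10$-Lipschitz, $R(y)\le\sup_{\mathcal C}\|g-\nabla J\|+11\eta$. □

**Proof of Theorem 2:** For complex $\theta$ with $\|\operatorname{Im}\theta\|\le1$,
$$\operatorname{Re}\sum_ae^{\theta^\top\phi(s,a)}\ge\cos(1)\sum_a\big|e^{\theta^\top\phi(s,a)}\big|.$$
So $J$ is holomorphic on this tube, with $|J|\le2$. The tube contains the product of $d$ Bernstein ellipses for $[-2,2]$ with parameter $e^h$, where $h=1/(3\sqrt d)$.

The tensor Chebyshev coefficient of $J$ with multi-index $\mathbf k$ is therefore at most $2^{d+1}e^{-h|\mathbf k|}$ in absolute value, where $|\mathbf k|=\sum_jk_j$. The corresponding basis polynomial has gradient norm at most $|\mathbf k|^2$ on $\mathcal C$. Truncating at total degree $D$ gives a polynomial $P$ with
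$$\sup_{\mathcal C}\|\nabla J-\nabla P\|\le2^{d+1}\sum_{|\mathbf k|>D}|\mathbf k|^2e^{-h|\mathbf k|}\le(Cd)^de^{-hD/2}.$$
Some $D=O(d^2\log(1/\delta))$ makes this at most $\delta^2$.

By Lemma 1(c), $\|g-\nabla P\|\le\varepsilon:=9d^2\delta^2$. Apply Lemma 6 on each face of positive dimension. The vertices contribute only a finite set, so
$$|V_\varepsilon(P)|\le3^{d+1}\varepsilon(dD)^{Cd}.$$
Lemma 7 now gives the first claim.

For the second claim, write $\log(1/\delta)=dt$. The inequality $(d\log(1/\delta))^{Cd}\le\delta^{-1/2}$ becomes $C(2\log d+\log t)\le t/2$. This holds for all $t\ge C'\log d$ when $C'$ is large. □

**Proof of Proposition 1:** Gaussian integration by parts shows that (2) holds with $g=\nabla P$, where $P(\theta)=\mathbb EJ(\theta+\delta\Delta)$ is smooth. The noise bound is unchanged. The heat equation and Lemma 1(c) give
$$\|g-\nabla J\|\le\tfrac{\delta^2}2\sup\|\nabla\operatorname{tr}D^2J\|\le24\delta^2.$$
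Lemma 7 applies for every $\varepsilon>0$. As $\varepsilon\downarrow0$, the compact sets $V_\varepsilon(P)$ decrease to $V_0(P)$. This set has measure zero, by Sard's theorem on each face. Letting $\varepsilon\downarrow0$ along a sequence completes the proof. □
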